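# ON LOCALIZED PARAMETRICAL PROCEDURES FOR FRACTIONAL MAX-MIN PROBLEMS AND THEIR RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we ask how many auxiliary problems are needed to solve a fractional max-min problem. Ţigan [14, Theorem 4.1] proved that the parametrical procedure converges when the data are continuous, the feasible sets are compact and the denominator is positive (assumptions H1)–H5) below). We modify that procedure by weighting some of the auxiliary problems and solving some of them on subsets of the feasible set.

Under the same assumptions, the modified procedure keeps all the conclusions of Ţigan's theorem and converges R-superlinearly: the error $e(N)$ after $N$ auxiliary problems satisfies $e(N)^{1/N}\to0$. No convexity, differentiability or uniqueness is required, and the constraints may be coupled.

Suppose also that the denominator is Hölder continuous with exponent $\alpha$ in the outer variable $x\in R^n$, and put $L=\ln(1/\varepsilon)$. As $\varepsilon\to0$, the accuracy $\varepsilon$ is reached within

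$$(1+o(1))\,\frac n\alpha\,\frac{L}{\ln L}\qquad\text{and}\qquad O\Big(\sqrt{nL/\alpha}\Big)$$

auxiliary problems, respectively by a deterministic variant and, almost surely, by a randomized variant. Both counts are optimal in the worst case in the query model of Section 6, the first one together with its leading constant. Throughout, the auxiliary problems are solved exactly and globally, and we count only their number.

The parametrical method goes back to Dinkelbach [9]. For a single ratio it is superlinear (Schaible [13]), and it can be accelerated in smooth cases [5]. Wang, Chen and Xia [16] showed that, without smoothness, the best deterministic error obtainable from $N$ ordinary parametric problems for a single ratio is $\exp(-N\ln N+O(N))$. These results use the convexity of the optimal value function, which fails for max-min problems.

For several ratios, linear convergence on compact sets is due to Crouzeix, Ferland and Schaible [7]; see [11] for general min-max problems. Their normalized method [8] is superlinear under additional conditions, such as uniqueness of the solution. Higher orders hold under regularity conditions (Flachs [10], Borde and Crouzeix [3]). Superlinear methods for special classes were also given by Barros, Frenk, Schaible and Zhang [1] and by Gugat [12]. We know of no published rate better than linear under H1)–H5) alone.

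Our local steps use the normalization of [8]. The use of random samples to discard candidates follows Clarkson [6] and Chan [4], and the random parity constraints are those of Valiant and Vazirani [15].

There are eight sections. Section 2 fixes the notations, and Section 3 treats the auxiliary problem and the basic step. The deterministic procedure is given in Section 4 and the randomized one in Section 5.

Section 6 contains the matching lower bounds. In Section 7 we show that no deterministic choice of parameters and normalizing weights gives superlinear convergence in general without localization. The last section concerns denominators for which $n$ can be replaced by a smaller number.

**2. Preliminary Notations and Assumptions.** Let $X\subseteq R^n$ and $Y\subseteq R^{n'}$ be nonvoid. Let $T$ be a point-to-set mapping from $X$ to $Y$ with nonvoid values, and let $f,g:X\times Y\to R$. We study the problem

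FMM. Find

$$V=\max_{x\in X}\ \min_{y\in T(x)}h(x,y),\qquad h=f/g. \tag{2.1}$$

The standing assumptions are those of [14]:

H1) every set $T(x)$ is compact;

H2) $X$ is compact;

H3) $g>0$ on $\Gamma=\{(x,y): x\in X,\ y\in T(x)\}$;

H4) $f$ and $g$ are continuous on $X\times Y$;

H5) $T$ is upper and lower semicontinuous.

By Berge's theorems [2], the sets $T(X)$ and $\Gamma$ are compact, and $x\mapsto\min_{y\in T(x)}\psi(x,y)$ is continuous whenever $\psi$ is continuous on $\Gamma$. For compact $D\subseteq X$ we put

$$H(x)=\min_{y\in T(x)}h(x,y),\qquad V(D)=\max_{x\in D}H(x),\qquad V(\emptyset)=-\infty .$$

*Definition 2.1.* The *error* of $x\in X$ is $V-H(x)$. A pair $(x,y)\in\Gamma$ is an *optimal solution* if $h(x,y)=H(x)=V$.

Fix $\beta,\omega$ with $0<\beta\le g\le\omega$ on $\Gamma$. After an affine change of variables we may assume that $X\subseteq[0,1]^n$. We use the maximum norm, and define

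$$\mu(r)=\beta^{-1}\sup\{|g(x,y)-g(z,y)| : (x,y)\in\Gamma,\ z\in X,\ \|x-z\|\le r\}. \tag{2.2}$$

The function $\mu$ is nondecreasing. Since $g$ is uniformly continuous on $X\times T(X)$, we have $\mu(r)\to0$ as $r\to0$. The following Hölder condition is assumed only where it is mentioned:

H6) $\mu(r)\le\Lambda r^\alpha$ for all $r\ge0$, where $0<\alpha\le1$ and $\Lambda\ge1$.

Our algorithms use $\beta$, but they do not need to know $\omega$, $\mu$, $\alpha$ or $\Lambda$.

**3. The Localized Auxiliary Problem and Related Properties.** Let $t\in R$, let $D\subseteq X$ be nonvoid and compact, and let $w$ be a positive continuous function on $Y$. Consider the problem

PA$(t,D,w)$. Find

$$F(t,D,w)=\max_{x\in D}\ \min_{y\in T(x)}\frac{f(x,y)-t\,g(x,y)}{w(y)}. \tag{3.1}$$

By a solution we mean any maximizing $x$. We write $F(t)=F(t,X,1)$. In Ţigan's procedure, $x_{k+1}$ is a solution of PA$(H(x_k),X,1)$.

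LEMMA 3.1. *Suppose that $0<p\le g(x,y)/w(y)\le P$ for $x\in D$, $y\in T(x)$. Let $x'$ be a solution of PA$(t,D,w)$ and $\Phi$ its optimal value. Then $\Phi$ has the sign of $V(D)-t$. If $t\le V(D)$, then*

$$p\,(V(D)-t)\le\Phi\le P\,(H(x')-t), \tag{3.2}$$

$$V(D)-H(x')\le(1-p/P)\,(V(D)-t). \tag{3.3}$$

*Proof.* The inner minimum in (3.1) is

$$E(x)=\min_{y\in T(x)}(h(x,y)-t)\,g(x,y)/w(y).$$

If $H(x)<t$, then $E(x)<0$. If $H(x)\ge t$, then

$$p(H(x)-t)\le E(x)\le P(H(x)-t),$$

where the second inequality is obtained at a minimizer of $h(x,\cdot)$. This gives the sign of $\Phi$. For (3.2), apply the first inequality at a maximizer of $H$ on $D$ and the second at $x'$. Finally, (3.3) follows from (3.2). ∎

In particular, each iteration of Ţigan's procedure multiplies the error by at most $1-\beta/\omega$, as in [7]. For $z\in X$ put

$$w_z(y)=\max\{g(z,y),\beta\}.$$

The truncation is needed because $g(z,y)$ may be nonpositive outside $T(z)$.

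LEMMA 3.2. *If $(x,y)\in\Gamma$, $z\in X$ and $\|x-z\|\le r$, then $|g(x,y)/w_z(y)-1|\le\mu(r)$.*

*Proof.* Since $g(x,y)\ge\beta$, we have

$$|g(x,y)-w_z(y)|\le|g(x,y)-g(z,y)|\le\beta\mu(r).$$

Divide by $w_z(y)\ge\beta$. ∎

Both procedures are built from the following step. Its input is a compact set $D\subseteq X$, a point $z\in D$ and an integer $s\ge1$.

**Basic step $B(z,D,s)$**

*Step a.* Put $z_0=z$. For $j=0,\dots,s$, find a solution $z_{j+1}$ and the optimal value $\Phi_j$ of PA$(H(z_j),D,w_{z_j})$.

*Step b.* Put $\tau=H(z_s)+2\Phi_s$ and solve PA$(\tau,X,1)$.

*Step c.* If $F(\tau)>0$, return the solution $z^+$ found in Step b and call the step *discarding*. Otherwise return $z^+=z_{s+1}$ and call the step *contracting*.

The step uses $s+2$ auxiliary problems. As in [14], each of them is followed by at most one evaluation of $H$.

LEMMA 3.3. *We always have $H(z^+)\ge H(z)$. Suppose that $D$ has diameter at most $r$ and that $\mu(r)\le1/6$.*

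*i) If the step is discarding, then $H(z^+)>V(D)$ and $V-H(z^+)\le(1-\beta/\omega)(V-H(z))$.*

*ii) If the step is contracting, then $V-H(z^+)\le(6\mu(r))^s\,(V-H(z))$.*

*Proof.* By Lemma 3.1, $\Phi_j\ge0$ and $H(z_{j+1})\ge H(z_j)$. In a discarding step the same lemma gives $H(z^+)>\tau\ge H(z)$. This proves the first assertion.

Write $\mu=\mu(r)$ and $\gamma=V(D)-H(z_s)$. By Lemma 3.2 we can take $p=1-\mu$ and $P=1+\mu$ in Step a. Then (3.3) and (3.2) give

$$\gamma\le(2\mu)^s(V-H(z)),\qquad \gamma\le2\Phi_s\le3\gamma .$$

In particular $\tau\ge V(D)$.

In a discarding step we therefore have $H(z^+)>V(D)$. Moreover, (3.3) gives $V-H(z^+)\le(1-\beta/\omega)(V-\tau)$, which proves i).

In a contracting step we have $V\le\tau$. Hence

$$V-H(z^+)\le\tau-H(z_s)\le3(2\mu)^s(V-H(z)),$$

which proves ii). ∎

Thus a basic step on a small set either greatly reduces the global error or excludes that set for good. It remains to bound the number of exclusions.

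**4. The Deterministic Procedure.** For $k\ge0$ put

$$r_k=\Big(\frac{\ln(k+3)}{k+3}\Big)^{1/n},\qquad s_k=\lceil\ln(k+3)\rceil .$$

The sequence $(r_k)$ is decreasing and $(s_k)$ is nondecreasing.

**Algorithm 1**

*Step 1.* Take any $x_0\in X$ and put $k:=0$.

*Step 2.* Let $D=\{x\in X:\|x-x_k\|\le r_k\}$, and let $x_{k+1}$ be the point returned by $B(x_k,D,s_k)$.

*Step 3.* Put $k:=k+1$ and return to Step 2.

For both of our algorithms we write $t_k=H(x_k)$ and choose $y_k\in T(x_k)$ with $h(x_k,y_k)=t_k$. We denote by $e(N)$ the error of the last iterate obtained with at most $N$ auxiliary problems, and we put $e_0=V-t_0$.

THEOREM 4.1. *Under H1)–H5), Algorithm 1 has the following properties.*

*i) $t_k\uparrow V$ and $F(t_k)\to0$. The sequence $((x_k,y_k))$ has accumulation points, and all of them are optimal solutions.*

*ii) $\lim_{N\to\infty}e(N)^{1/N}=0$.*

*iii) If H6) also holds, then*

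$$e(N)\le e_0\exp\Big(-\Big(\frac\alpha n-o(1)\Big)N\ln N\Big), \tag{4.1}$$

*uniformly over all problems with the same $n$, $\alpha$ and $\Lambda$.*

*Proof.* The sequence $(t_k)$ is nondecreasing by Lemma 3.3. Put $k'=\lceil k/\ln k\rceil$, and let $k$ be so large that $\mu(2r_{k'})\le1/6$. We consider the iterations $j$ with $k'\le j<k$.

Suppose that iteration $j$ is discarding. By Lemma 3.3, every later iterate has a larger value of $H$ than any point of $X$ within distance $r_j$ of $x_j$. Hence

$$\|x_l-x_j\|>r_j\ge r_k\quad\text{for all } l>j.$$

Cover $[0,1]^n$ by $\lceil1/r_k\rceil^n$ cubes of side at most $r_k$. Each cube contains $x_j$ for at most one discarding iteration $j$. The number of these iterations is therefore at most $2^n(k+3)/\ln(k+3)=o(k)$.

Consequently $(1-o(1))k$ of the iterations considered are contracting. Each of them multiplies the error by at most $(6\mu(2r_{k'}))^{s_{k'}}$, and $s_{k'}=(1+o(1))\ln k$.

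Now let $k$ be the number of iterations completed with $N$ auxiliary problems. Iteration $j$ uses $s_j+2$ problems, so $N=(1+o(1))k\ln k$. We obtain

$$e(N)\le e_0\,\big(6\mu(2r_{k'})\big)^{(1-o(1))N}, \tag{4.2}$$

where the $o(1)$ depends only on $n$ and $N$.

Since $\mu(2r_{k'})\to0$, this proves ii). We also have $\ln(1/r_{k'})=(1+o(1))(\ln N)/n$, so (4.2) and H6) give iii). Under H6), the required size of $k$ depends only on $n,\alpha,\Lambda$.

Finally, ii) implies $t_k\to V$, and (3.2) gives $0\le F(t_k)\le\omega(V-t_k)$. The pairs $(x_k,y_k)$ lie in the compact set $\Gamma$. By continuity, each accumulation point $(x',y')$ satisfies $h(x',y')=H(x')=V$. ∎

**5. A Randomized Variant of the Procedure.** Algorithm 1 may have to discard its small sets one at a time. By sampling, the number of discarding steps can be made logarithmic in the number of sets. This allows us to use exponentially smaller sets.

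The algorithm works in stages $j=1,2,\dots$. In stage $j$ put $b=2^j$ and $m=nb$. Divide $[0,1]^n$ into $2^m$ closed cubes of side $2^{-b}$, labelled by the binary digits $c\in\{0,1\}^m$ of their lower corners. The *cell* $Q_c$ is the intersection of cube $c$ with $X$.

For $i=1,\dots,m$, draw a binary $i\times m$ matrix $M_i$ and a binary $i$-vector $\zeta_i$, all entries being independent and uniform. Put

$$G_0=\{0,1\}^m,\qquad G_i=\{c: M_ic=\zeta_i \pmod 2\},\qquad D_i=\bigcup_{c\in G_i}Q_c . \tag{5.1}$$

Thus $D_0=X$. The cells need not be listed: $D_i$ is described by adding $m$ binary variables, $2n$ linear inequalities and $i$ parity equations to the constraint $x\in X$.

**Algorithm 2**

*Step 1.* Take any $x=x_0\in X$ and put $j:=1$.

*Step 2.* Draw the sets (5.1) for stage $j$ and put $i:=m$.

*Step 3.* Perform the following iteration $64m$ times. Solve PA$(H(x),D_i,1)$, whose value is taken to be $-\infty$ if $D_i$ is void.

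i) If the value is nonpositive and $i=0$, stop. By Lemma 3.1, $H(x)=V$.

ii) If the value is nonpositive and $i>0$, put $i:=i-1$.

iii) If the value is positive, let $z$ be the solution found. Choose $c\in G_i$ with $z\in Q_c$, and replace $x$ by the point returned by $B(z,Q_c,1)$.

*Step 4.* Put $j:=j+1$ and return to Step 2.

Here $x_k$ denotes the current point after $k$ iterations. If the algorithm stops, we continue the sequence as a constant one. By Lemmas 3.1 and 3.3, the error never increases.

LEMMA 5.1. *Consider a stage with $\mu(2^{-b})\le1/6$. With probability at least $1-1/(4m)$, it multiplies the error by at most $(6\mu(2^{-b}))^m$, whichever solutions of the auxiliary problems are chosen.*

*Proof.* Order the cells by nonincreasing $V(Q_c)$, breaking ties by their labels. Let $R_i$ be the length of the longest initial segment that misses $G_{i+1}\cup G_{i+2}\cup G_{i+3}$, where $G_l=\emptyset$ for $l>m$. Let $Z_i$ be the number of members of $G_i$ in this segment, and put $Z=Z_0+\dots+Z_m$.

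Call a cell *live* if $V(Q_c)>H(x)$ for the current $x$. The live cells form an initial segment, which never grows. When the index is lowered from $l$, no cell of $G_l$ is live. So, while the index equals $i$, all live cells are among the first $R_i$.

The cell chosen in case iii) is live and belongs to $G_i$. If the basic step is discarding, this cell ceases to be live, by Lemma 3.3. Hence the stage contains at most $Z$ discarding steps.

We now estimate $Z$. For $c\ne c'$, the pair $(M_ic-\zeta_i,\ M_ic'-\zeta_i)$ is uniformly distributed modulo 2. The events $c\in G_i$ are therefore pairwise independent, each with probability $2^{-i}$. Among $r$ given labels, the number of members of $G_i$ has mean $r2^{-i}$ and variance at most $r2^{-i}$. By Chebyshev's inequality, it is zero with probability at most $2^i/r$.

Put $W_i=2^{-i}R_i$. For $i\le m-3$, the independence of $G_{i+1},G_{i+2},G_{i+3}$ gives $\mathbb P(R_i\ge r)\le2^{3i+6}/r^3$. For $i>m-3$ we have $W_i\le4$. In both cases

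$$\mathbb P(W_i>u)\le64/u^3\qquad(u\ge4).$$

Integration gives $\mathbb EW_i\le6$ and $\mathbb EW_i^2\le48$. Since $G_i$ is independent of $R_i$,

$$\mathbb EZ_i=\mathbb EW_i\le6,\qquad \mathbb EZ_i^2\le\mathbb E(W_i+W_i^2)\le54 .$$

The variables $Z_i$ and $Z_l$ are independent when $|i-l|>3$. Since $m\ge2$, it follows that

$$\mathbb EZ\le9m,\qquad \operatorname{Var}Z\le7\cdot54\,(m+1)\le567m .$$

Therefore

$$\mathbb P(Z>62m)\le\frac{567m}{(53m)^2}<\frac1{4m}.$$

Suppose that $Z\le62m$. If the algorithm stops, the error is zero. Otherwise at most $m$ iterations fall under case ii), so at least $64m-m-62m=m$ iterations contain a contracting step. Lemma 3.3 completes the proof. ∎

THEOREM 5.1. *Under H1)–H5), every run of Algorithm 2 satisfies conclusion i) of Theorem 4.1. Put $\mu_N=\mu(2^{-N/(1024n)})$. If $N\ge1024n$ and $\mu_N\le1/6$, then with probability at least $1-256/N$,*

$$e(N)\le e_0\,(6\mu_N)^{N/1024}. \tag{5.2}$$

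*Almost surely, (5.2) holds for all large $N$.*

*If H6) also holds and $N\ge2048\,(n/\alpha)\log_2(6\Lambda)$, the same assertions hold for the bound*

$$e(N)\le e_0\exp\big(-c_0\,\alpha N^2/n\big),\qquad c_0=2^{-21}\ln2. \tag{5.3}$$

*Proof.* Every completed stage contains a basic step. By Lemma 3.3, in all sufficiently late stages this step multiplies the error by at most $\max\{1/2,\ 1-\beta/\omega\}$. Hence $t_k\uparrow V$, and the rest of conclusion i) follows as in Theorem 4.1.

An iteration uses at most four auxiliary problems. The first $j$ stages therefore use fewer than $512\,n2^j$. Take the largest $j$ with $512\,n2^j\le N$. For this stage, $m>N/1024$ and $b>N/(1024n)$, so Lemma 5.1 gives (5.2) with the stated probability.

The failure probabilities $1/(4n2^j)$ of the stages have a finite sum. The almost sure assertion follows from the Borel–Cantelli lemma.

Under H6) and the stated bound on $N$,

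$$6\mu_N\le6\Lambda\,2^{-\alpha N/(1024n)}\le2^{-\alpha N/(2048n)} .$$

Substitution in (5.2) gives (5.3). ∎

*Remark 5.1.* Both algorithms can be made finite by the stop criterion of [14, Section 5], at the cost of one more auxiliary problem per iteration. By (3.2), the test $F(t_k)\le\beta\varepsilon$ certifies that the error is at most $\varepsilon$. It is passed as soon as the error is at most $\beta\varepsilon/\omega$.

*Remark 5.2.* If $X$ is convex, so are the sets used by Algorithm 1. The sets $D_i$ are generally not convex. Algorithm 2 is thus intended for cases in which the auxiliary problems already require global optimization. We have not tried to optimize its constants.

**6. Optimality of the Two Procedures.** We consider procedures that know $X$, $Y$, $T$ and $g$, and learn about $f$ by *queries*. A query consists of $t,D,w$ as in Section 3, together with a positive continuous function $a$ on $X$. The answer is the lexicographically first maximizer $x$ over $D$ of

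$$S(x)=a(x)\min_{y\in T(x)}\frac{f(x,y)-t\,g(x,y)}{w(y)}, \tag{6.1}$$

together with the whole function $f(x,\cdot)$. After $N$ queries the procedure outputs any point $\hat x\in X$. Its memory and its other computations are unrestricted. Algorithms 1 and 2 are of this kind, with one additional query for $H(x_0)$.

Let $\mathcal K(n,\alpha)$ be the class of problems with $X\subseteq[0,1]^n$ that satisfy H1)–H6) with $\beta=\Lambda=1$ and $\omega=3$, and have $0\le h\le1$ on $\Gamma$.

We use the following members of this class. For a positive integer $q$, put

$$X=\{1/q,2/q,\dots,1\}^n,\quad T(x)=Y=X\times\{-1,1\},\quad \delta=q^{-\alpha},\quad \rho=\delta/20,$$

$$g(x,(z,\lambda))=\begin{cases}2+\lambda\delta,& z=x,\\ 2,& z\ne x.\end{cases}$$

Then $1\le g\le3$. For $x\ne x'$ we have $|g(x,y)-g(x',y)|\le\delta\le\|x-x'\|^\alpha$.

Given $\xi_1,\xi_2,\dots\in[1/4,3/4]$, define intervals $I_j=[v_j,u_j]$ by

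$$I_0=[0,1],\qquad v_j=v_{j-1}+\xi_j\rho^{j-1},\qquad u_j=v_j+\rho^j .$$

Each $I_j$ lies in the interior of $I_{j-1}$. Give every $x\in X$ a *level* $\ell(x)\in\{1,2,\dots\}$ and a *sign* $\sigma(x)=\pm1$. Define $f=hg$ by

$$h(x,y)=\begin{cases}v_{\ell(x)},& y=(x,\sigma(x)),\\ u_{\ell(x)},&\text{otherwise.}\end{cases} \tag{6.2}$$

Then $H(x)=v_{\ell(x)}$. By the *data of order $j$* we mean $\xi_1,\dots,\xi_j$ and the set of points of level at most $j$, with their levels and signs.

Fix a query and an index $j\ge1$ such that

$$\operatorname{dist}(t,I_j)\ge2\rho^j/\delta=\rho^{j-1}/10 . \tag{6.3}$$

Put $\lambda=1$ if $t<v_j$, and $\lambda=-1$ if $t>u_j$. Let $y^*$ be the first maximizer of $\lambda w$ on $Y$, and let $x^*\in X$ be its first component. Let $x^\circ$ be the first maximizer of

$$U(x)=a(x)\min_{y\in Y}\frac{(u_j-t)\,g(x,y)}{w(y)}$$

on $\{x\in D:\ell(x)\ge j,\ x\ne x^*\}$, provided that this set is nonvoid. For a given query, $\lambda$, $x^*$ and $x^\circ$ depend only on $\xi_j$ and the data of order $j-1$.

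*Definition 6.1.* The query is *settled at level $j$* if (6.3) holds, $\ell(x^*)\le j$, and either $x^\circ$ does not exist or $\ell(x^\circ)=j$ and $\sigma(x^\circ)=\lambda$.

Whether a query is settled at level $j$ depends only on the data of order $j$.

LEMMA 6.1. *If a query is settled at level $j$, then every maximizer of $S$ on $D$ has level at most $j$. In particular, the answer is determined by the data of order $j$.*

*Proof.* Let $x\in D$ have level greater than $j$. Then $x\ne x^*$, so $x^\circ$ exists. Since $h(x,\cdot)<u_j$ and $Y$ is finite,

$$S(x)<U(x)\le U(x^\circ).$$

It suffices to show that $S(x^\circ)\ge U(x^\circ)$. The terms of these two minima differ only at $y^\circ=(x^\circ,\lambda)$. By (6.3),

$$(v_j-t)(2+\lambda\delta)=2(v_j-t)+\delta|v_j-t|\ge2(u_j-t).$$

The number $u_j-t$ has sign $\lambda$, and $\lambda w(y^\circ)\le\lambda w(y^*)$. Also $g(x^\circ,y^*)=2$, because $x^\circ\ne x^*$. Hence

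$$\frac{(v_j-t)\,g(x^\circ,y^\circ)}{w(y^\circ)}\ge\frac{2(u_j-t)}{w(y^\circ)}\ge\frac{(u_j-t)\,g(x^\circ,y^*)}{w(y^*)} .$$

The last expression is one of the terms in the minimum defining $U(x^\circ)$, and the claim follows. ∎

THEOREM 6.1. *Let $N\ge1$.*

*i) For every deterministic procedure with $N$ queries, there is a problem in $\mathcal K(n,\alpha)$ for which*

$$V-H(\hat x)\ge\tfrac14\Big(20\,\big\lceil(2N+3)^{1/n}\big\rceil^{\alpha}\Big)^{-(N+1)}=\exp\Big(-\frac\alpha nN\ln N-O(N)\Big).$$

*ii) For every randomized procedure with $N$ queries, there is a problem in $\mathcal K(n,\alpha)$ for which, with probability greater than $1/2$,*

$$V-H(\hat x)\ge\exp\big(-C(N+\alpha N^2/n)\big).$$

*Here $C$ is an absolute constant.*

*Proof.* In both parts we regard the output as query number $N+1$, with $D=\{\hat x\}$, $t=0$ and $a=w=1$.

i) Take $q=\lceil(2N+3)^{1/n}\rceil$. We construct the problem so that query $j$ is settled at level $j$. Suppose that the data of order $j-1$ have been chosen in this way. By Lemma 6.1 they determine query $j$.

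One of the choices $\xi_j\in\{1/4,3/4\}$ gives $|t-v_j|\ge\rho^{j-1}/4$. Since $\rho\le1/20$, this implies (6.3). Give level $j$ and sign $\lambda$ to $x^*$, if it has no level yet, and to $x^\circ$, if it exists. The query is then settled at level $j$.

After $N+1$ queries, at most $2N+2<q^n$ points have received a level. Give level $N+2$ and sign $1$ to the others. By Lemma 6.1, $\ell(\hat x)\le N+1$. Therefore

$$V-H(\hat x)\ge v_{N+2}-v_{N+1}\ge\rho^{N+1}/4 .$$

ii) Put $K=64(N+1)$ and $q=2^{\lceil(K+1)/n\rceil}$. Choose all the data independently, with uniform $\xi_j$, uniform signs, and $\mathbb P(\ell(x)=j)=2^{-j}$. By averaging over the random choices of the procedure (Yao [17]), it suffices to prove the bound for a deterministic procedure applied to this random problem.

Condition on the data of order $j-1$, and fix a query. The values of $\xi_j$ violating (6.3) lie in an interval of length $\rho+1/5\le1/4$. Thus (6.3) has conditional probability at least $1/2$.

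Given also such a $\xi_j$, each point of level at least $j$ independently has level $j$ with probability $1/2$, and has a uniform sign. Since $x^*\ne x^\circ$, the query is settled at level $j$ with conditional probability at least

$$\tfrac12\cdot\tfrac12\cdot\tfrac14=\tfrac1{16}. \tag{6.4}$$

Put $J_0=0$, and let $J_k$ be the least $j>J_{k-1}$ at which query $k$ is settled. By induction and Lemma 6.1, the $J_k$ are stopping times for the data of increasing order, and query $k$ is determined by the data of order $J_{k-1}$. By (6.4), $\mathbb E(J_k-J_{k-1})\le16$. Since $\ell(\hat x)\le J_{N+1}$, Markov's inequality gives

$$\mathbb P(\ell(\hat x)>K)\le1/4 .$$

The probability that no point has level greater than $K$ is

$$(1-2^{-K})^{q^n}\le\exp(-2)<1/4.$$

Hence, with probability greater than $1/2$,

$$V-H(\hat x)\ge v_{K+1}-v_K\ge\rho^K/4 .$$

The assertion follows because $\ln(1/\rho)\le\ln40+\alpha(K+1)/n$. ∎

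Let $N_{\rm det}(\varepsilon)$ be the least positive number of queries with which a deterministic procedure achieves error at most $\varepsilon$ on every problem in $\mathcal K(n,\alpha)$. Define $N_{\rm ran}(\varepsilon)$ in the same way for randomized procedures with success probability at least $2/3$.

*Consequence 6.1. Let $L=\ln(1/\varepsilon)$. For fixed $n$ and $\alpha$,*

$$N_{\rm det}(\varepsilon)=(1+o(1))\,\frac n\alpha\,\frac L{\ln L}\qquad(\varepsilon\to0).$$

*For all $L\ge1$, with absolute constants,*

$$N_{\rm ran}(\varepsilon)=\Theta\Big(\min\big\{L,\ \sqrt{nL/\alpha}\big\}\Big).$$

*Proof.* The first relation follows from (4.1) and Theorem 6.1 i). For the second, Theorem 6.1 ii) forces $N+\alpha N^2/n\ge L/C$, which gives the lower bound. If $L\ge n/\alpha$, the upper bound follows from (5.3). If $L<n/\alpha$, use Ţigan's procedure, which multiplies the error by at most $2/3$ at each iteration. ∎

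**7. Procedures without Localization.** Call a query *global* if $D=X$ and $a\equiv1$, while $t$ and $w$ are arbitrary. After evaluating their starting point, the procedures of [7], [8] and [14] need only global queries. The same is true of bisection and secant methods applied to $F$.

THEOREM 7.1. *There are a compact set $X\subseteq[0,1]$ and a positive Lipschitz function $g$ on $X\times Y$, where $T(x)=Y=\{1,2\}$, with the following property. For every deterministic procedure using only global queries, there is a continuous $f$ such that the parameter $t_k$ and the answer $x_k$ of query $k$ satisfy*

$$|V-t_k|\ge4^{-5k},\qquad V-H(x_k)\ge4^{-5k}\qquad(k\ge1).$$

*Proof.* Let $I_0=[0,1]$, and let each $I_i=[v_i,v_i+4^{-i}]$ be one of the four quarters of $I_{i-1}$. Put $u_i=v_i+4^{3-i}$ and $v_\infty=u_\infty=\lim v_i$.

For each level $i\in\{0,1,\dots,\infty\}$, the set $X$ contains the four points $(\theta+2^{-i-1})/6$, $\theta=1,\dots,4$. The types $\theta$ correspond, in a fixed way, to the four combinations

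$$g(x,\cdot)\in\{(1,2),(2,1)\},\qquad h(x,\cdot)\in\{(v_i,u_i),(u_i,v_i)\}.$$

Add the points $5/6$ and $1$, of level 0. Both have $h\equiv0$, and they have $g\equiv3$ and $g\equiv1/2$ respectively. Then $X$ is compact, $g$ is Lipschitz, $f=hg$ is continuous, and $V=v_\infty\in[0,1]$.

We claim that, for a global query,

$$\Delta:=|V-t|\ge4^{-i-1}\ \Longrightarrow\ \text{every maximizer of } S \text{ has level at most } i+4. \tag{7.1}$$

Write $w_y=w(y)$. By symmetry we may assume $w_1\le w_2$. Let $x$ have level at least $i+5$, so that

$$h(x,\cdot)\le V+4^{-i-2}\le V+\min\{\Delta/4,\ 1\}.$$

We exhibit a point $z$ of level at most $i+4$ with $S(z)>S(x)$.

Suppose first that $\Delta\le16$. Choose $j$ with $-2\le j\le i$ and $4^{-j-1}\le\Delta\le4^{-j}$. The numbers $v=v_{j+2}$ and $u=u_{j+2}$ satisfy $v\ge V-\Delta/4$ and $u\ge V+3\Delta$. We take $z$ of level $j+2$ with $g(z,\cdot)=(2,1)$.

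If $t<V$, choose $h(z,\cdot)=(v,u)$. Then

$$S(x)\le\tfrac54\Delta\min\{1/w_1,\ 2/w_2\}<\min\{3\Delta/(2w_1),\ 4\Delta/w_2\}\le S(z).$$

If $t>V$, choose $h(z,\cdot)=(u,v)$. Since $\max_yg(x,y)/w_y\ge2/w_2$ and $u>t$,

$$S(x)\le-3\Delta/(2w_2)<-5\Delta/(4w_2)\le S(z).$$

Suppose now that $\Delta>16$. If $t<V$, then

$$S(x)\le2(\Delta+1)/w_2<3(\Delta-1)/w_2\le S(5/6).$$

If $t>V$, then

$$S(x)\le-(\Delta-1)/w_1<-(\Delta+1)/(2w_1)\le S(1).$$

This proves (7.1).

We now choose the intervals. Before query $k$, suppose that $I_0,\dots,I_i$ are fixed, where $i=5(k-1)$, and that they determine the previous answers. One of the two extreme quarters of $I_i$ has distance at least $4^{-i-1}$ from $t_k$. Take it as $I_{i+1}$, and take rightmost quarters for $I_{i+2},\dots,I_{i+5}$.

Whatever the later choices, $|V-t_k|\ge4^{-i-1}$. By (7.1), the answer has level at most $i+4$ and is already determined. Finally,

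$$V-H(x_k)\ge v_{i+5}-v_{i+4}=3\cdot4^{-5k}.\qquad∎$$

In particular, the procedures listed at the beginning of this section, started at $x_0=1$, are not superlinear in general under H1)–H5), even for two ratios.

**8. Denominators of Special Form.** The coordinates of $x$ were used in Sections 4 and 5 only to form small sets on which $g$ varies little. Other coordinates can serve the same purpose.

THEOREM 8.1. *Assume H1)–H5). Let $\varphi:X\to[0,1]^d$ be continuous, let $\Lambda\ge1$, and suppose that*

$$|g(x,y)-g(z,y)|\le\beta\Lambda\,\|\varphi(x)-\varphi(z)\|\qquad((x,y)\in\Gamma,\ z\in X).$$

*In Algorithms 1 and 2, replace $n$ by $d$, and use the inverse images under $\varphi$ of balls and cubes in $R^d$. Then the bounds (4.1) and (5.3) hold as stated in Theorems 4.1 and 5.1, with $\alpha=1$ and with $d$ in place of $n$.*

*Proof.* Replace $\|x-z\|$ by $\|\varphi(x)-\varphi(z)\|$ in (2.2) and in all diameters. Then $\mu(r)\le\Lambda r$, and the inverse images are compact. The proofs of Lemmas 3.2, 3.3 and 5.1 and of Theorem 5.1 are unchanged. In Theorem 4.1, apply the covering argument to the points $\varphi(x_j)$. ∎

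*Remark 8.1.* For $p$ ratios, that is, $T(x)=Y=\{1,\dots,p\}$, take $\varphi(x)=g(x,\cdot)/\omega$. Almost surely, Algorithm 2 then has error at most $e_0\exp(-c_0N^2/p)$ for all large $N$. This holds for merely continuous data and any number of variables.

*Remark 8.2.* For a separable denominator $g=g_1(x)+g_2(y)$, as in [14, Section 6], a rescaling of $g_1$ gives $d=1$. For a denominator $xAy$ plus an affine function, as in [14, Section 7], the boundedness of $T(X)$ allows $d=\operatorname{rank}A+1$. In both cases the numerator may be any continuous function.
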